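\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,paralist}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Subquadratic Transferability of Graph Recurrent Neural Networks: The Optimal $T^{3/2}$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider how much the output of a graph recurrent neural network changes when the network is moved from a graphon to a similar graph. Existing guarantees grow quadratically in the recurrence depth $T$. We prove that the correct order is $T^{3/2}$. The bound holds for every graphon except the complete one and for every nondecreasing normalized Lipschitz activation. It allows any number of features if the recurrent filter taps are symmetric, which is automatic for one hidden feature. We also show that (i) for single-feature ReLU networks the bound is sharp jointly in the depth, the filter degree, the filter's Lipschitz constant, and the size of the perturbation; (ii) on $m$-node graphs sampled from a measurable graphon, the error is negligible on the scale of the output for all depths $T=o(m)$, and this range is optimal; and (iii) quadratic growth returns if the condition on the graphon, the activation, or the taps is dropped.
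\end{abstract}

\begin{IEEEkeywords}
Graph recurrent neural networks, graphons, transferability, energy dissipation, Fej\'er--Riesz factorization
\end{IEEEkeywords}

\section{Introduction}

Decentralized estimation and control call for policies that remember past observations and can be reused on networks of different sizes. Graph recurrent neural networks (GRNNs) \cite{Gated} offer both properties. Chen, NaderiAlizadeh, Ribeiro, and Saeedi Bidokhti \cite{Chen} use them as actors for real-time estimation in wireless networks, and support the reuse of a trained actor by comparing the GRNN with its graphon counterpart (WRNN). We ask how this comparison deteriorates with the recurrence depth $T$. Three difficulties arise:
\begin{compactenum}[(i)]
\item \textit{Accumulation over time:} The same perturbed filter is applied $T$ times to a state that may keep growing.
\item \textit{Spectral perturbation:} The two shift operators do not commute, and the activation mixes their frequencies at every step.
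\item \textit{Sampled and changing topologies:} The graph is random, need not come from a smooth graphon, and may vary during a run.
\end{compactenum}

On the first difficulty, the stability theorem of Ruiz, Gama, and Ribeiro \cite[Theorem~1]{Gated} carries the factor $T^2+3T$. The main theorem of Chen et al.\ \cite[Theorem~1]{Chen}, restated in \cite{ChenConf}, carries the factor $T(T+1)/2$. In both cases step $t$ contributes an error proportional to $t$, and the contributions are added. If the recurrence contracts with factor $\gamma<1$, as in \cite{Miller}, the same summation gives $(1-\gamma)^{-2}$, which is again quadratic in the memory length. We know of no earlier subquadratic bound for these network classes.

On the second difficulty, the analysis in \cite{Chen} uses the filter estimate of Ruiz, Chamon, and Ribeiro \cite{Ruiz}, which contains an inverse eigenvalue margin and a term that persists on identical graphs. Both are known to be avoidable. Maskey, Levie, and Kutyniok \cite{Maskey} obtain linear bounds for smooth filters from the theory of operator Lipschitz functions \cite{APsurvey}. For bounded polynomials, operator Bernstein inequalities are given in \cite{AP} and, in a form adapted to $[-1,1]$, in \cite{QSVT}. These results concern one filter. Applying them at each step still gives $T^2$.

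On the third difficulty, Levie et al.\ \cite{Levie} compare graphs with a continuous model through sampling operators, and Keriven, Bietti, and Vaiter \cite{Keriven} bound the node-level error of feedforward networks on random graphs. Continuous-depth networks are treated in \cite{Yan}. These works do not determine how many recurrent steps an $m$-node graph can support.

Our approach is to charge the error of each step to the energy that the recurrence dissipates in that step. It yields three contributions:
\begin{compactenum}[(i)]
\item \textbf{A $T^{3/2}$ transferability bound.} Theorem~\ref{thm:upper} lowers the exponent in \cite[Theorem~1]{Chen} from $2$ to $3/2$. In the single-feature setting of that theorem, we exclude only the complete graphon and activations whose slopes approach both $+1$ and $-1$. The bound extends to multiple features, to sampled graphs and, for positive semidefinite recurrent filters, to time-varying graphs.
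\item \textbf{Matching lower bounds.} Theorem~\ref{thm:lower} determines the worst-case error around every nontrivial graphon, up to factors depending only on its top eigenvalue. It also shows that the rate on sampled graphs is optimal.
\item \textbf{Limits of the improvement.} Theorem~\ref{thm:quad} shows that none of the added hypotheses can be omitted.
\end{compactenum}

\section{System Model}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. It acts on $L^2[0,1]$ by $(T_Wg)(u)=\int_0^1W(u,v)g(v)\,dv$. We write $\|\cdot\|$ for Hilbert space norms and operator norms, and $\|W\|_2$ for the $L^2$ norm of a kernel. Put $\lambda_W=\|T_W\|$. Since $\lambda_W\le\|W\|_2$, we have $\lambda_W<1$ unless $W=1$ almost everywhere. Likewise, $\|T_W-T_{W'}\|\le\|W-W'\|_2$.

A \textit{shift} is a self-adjoint operator $A$ with $\|A\|\le1$ on the real $L^2$ space of a probability measure. A matrix polynomial $P(\lambda)=\sum_kP_k\lambda^k$, with real \textit{taps} $P_k$, defines the filter $P[A]=\sum_kA^k\otimes P_k$ on vector-valued signals. Let $B,C,D$ be such polynomials, of sizes $H\times F$, $H\times H$, and $G\times H$. The network with shift $A$ and inputs $X_1,\dots,X_T$ is
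\begin{align}\label{eq:net}
Z_0=0,\qquad Z_t=\rho_1\big(B[A]X_t+C[A]Z_{t-1}\big),\qquad Y=\rho_2\big(D[A]Z_T\big),
\end{align}
where $\rho_1,\rho_2:\R\to\R$ act entrywise. The WRNN is the case $A=T_W$.

\subsection{Transfer Between Graphons}

Let $Y$ be the output for $(W,\{X_t\})$ and $Y'$ the output for $(W',\{X'_t\})$, where
\begin{align}\label{eq:eta}
\|X_t\|\le\eta_1,\qquad\|X_t-X'_t\|\le\eta_2\qquad(1\le t\le T).
\end{align}
In \cite{Chen}, $W'$ is the step graphon of a finite graph. The filter responses there are scalar, have modulus below $1$, and are $\Omega$-Lipschitz, with a smaller constant $\omega$ on $(-\epsilon,\epsilon)$. For normalized Lipschitz activations, \cite[Theorem~1]{Chen} states that
\begin{align}\label{eq:old}
\|Y-Y'\|\le\frac{T(T+1)}2\Big[\Big(\Omega+\frac{\pi\kappa^\epsilon}{\delta^\epsilon}\Big)\|W-W'\|_2+2\omega\epsilon\Big]\eta_1+T(\Omega\epsilon+2)\eta_2 .
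\end{align}
Here $\kappa^\epsilon$ counts the eigenvalues of $T_{W'}$ of modulus at least $\epsilon$, and $\delta^\epsilon$ is an eigenvalue margin.

\subsection{Transfer to Sampled Graphs}

Draw independent uniform labels $u_1,\dots,u_m\in[0,1]$. Given the labels, join each pair $i<j$ independently with probability $W(u_i,u_j)$, and let $\Xi_m$ be the adjacency matrix. Let $y$ be the output of \eqref{eq:net} with shift $\Xi_m/m$ and inputs $(X_t(u_i))_{i\le m}$. We measure the error at the nodes:
\begin{align*}
\cE_m=\Big(\E\,\frac1m\sum_{i=1}^m\|y_i-Y(u_i)\|^2\Big)^{1/2}.
\end{align*}

\section{Preliminaries}

The letters $c,c'$ denote positive universal constants that may change between occurrences. Dots denote derivatives.

\subsection{Functional Calculus}

For a bounded self-adjoint operator $A$ and a continuous matrix function $f$, define $f[A]$ by applying the spectral theorem to each entry of $f$, complexifying the space if necessary. This agrees with the definition for polynomials. It respects products and adjoints, and $\|f[A]\|$ is at most the maximum of $\|f\|$ on the spectrum of $A$. Operators on scalar signals act on vector-valued signals feature by feature.

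\subsection{Three Classical Results}

\begin{compactenum}[(i)]
\item \textit{Bernstein's inequality} \cite[Ch.~11]{Boas}. An entire function $\Phi$ of exponential type at most $k$ that is bounded on $\R$ satisfies $\sup_\R\|\dot\Phi\|\le k\sup_\R\|\Phi\|$. The operator-valued case follows from the scalar case by taking matrix elements.
\item \textit{Matrix Fej\'er--Riesz theorem} \cite[Theorem~2.1]{DR}. A matrix trigonometric polynomial $h\succeq0$ of degree at most $k$ equals $p^*p$ on $\R$ for a matrix trigonometric polynomial $p$ of degree at most $k$.
\item \textit{Square-root inequality} \cite[Theorem~X.1.1]{Bhatia}. For matrices $P,Q\succeq0$, we have $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$.
\end{compactenum}

\section{Proposed Dissipation Framework}

\subsection{Couplings}

The following notion, in the spirit of the sampling operators of \cite{Levie}, covers both transfer problems.

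\begin{definition}
Let $A$ and $A'$ be shifts on $L^2(\mu)$ and $L^2(\mu')$. A \textit{$\Delta$-coupling} is a linear isometry $S:L^2(\mu)\to L^2(\mu')$ such that $\|A'S-SA\|\le\Delta$ and $S\rho(g)=\rho(Sg)$ for every $g$ and every Lipschitz $\rho:\R\to\R$.
\end{definition}

For two graphons, the identity is a coupling with $\Delta=\|T_W-T_{W'}\|$. For a sampled graph, let $\mu'$ be the product of the law of the sample and the uniform measure on $\{1,\dots,m\}$. Then $A'=\Xi_m/m$ is a shift on $L^2(\mu')$, and \eqref{eq:net} with this shift runs the GRNN on every realization.

\begin{lemma}\label{lem:sample}
The map $(Sg)_i=g(u_i)$ is an $m^{-1/2}$-coupling of $T_W$ and $\Xi_m/m$.
\end{lemma}
\begin{proof}
The map is isometric and commutes with entrywise functions. Given $u_i$, the variables $\xi_j=[\Xi_m]_{ij}g(u_j)-(T_Wg)(u_i)$, $j\ne i$, are independent and centered. Moreover, $\E\xi_j^2\le\|g\|^2$. Hence
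\begin{align*}
(A'Sg-ST_Wg)_i=\frac1m\Big(\sum_{j\ne i}\xi_j-(T_Wg)(u_i)\Big)
\end{align*}
has second moment at most $\|g\|^2/m$.
\end{proof}

\subsection{Dissipation}

The idea of the proof is visible for one scalar frequency. A frequency $\lambda$ is remembered for about $T$ steps only if $1-|C(\lambda)|$ is of order $1/T$ or less. Since $|C|\le1$, an interior frequency of this kind is nearly a critical point, and $\dot C(\lambda)=O(T^{-1/2})$ for filters of bounded degree. Long-lived frequencies are therefore insensitive to the graph.

A nonlinear network has no invariant frequencies, so we work with the dissipation seminorm of a contraction $U$,
\begin{align*}
|z|_U=\big(\|z\|^2-\|Uz\|^2\big)^{1/2}.
\end{align*}
Lemma~\ref{lem:form} bounds the perturbation of $C[A]^2$ in terms of this seminorm. Lemma~\ref{lem:energy} shows that the rest of the perturbation of $C[A]$ cancels between consecutive steps. The squared dissipations telescope, so the Cauchy--Schwarz inequality gives a factor $\sqrt T$ where direct summation gives $T$.

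Several ingredients have precedents. Factoring $I-C^2$ is the complementary-polynomial construction of quantum signal processing \cite{QSVT}. The inequality we use for the activation is the averagedness property exploited by Combettes and Pesquet \cite{CP}. An analogous dichotomy between $\sqrt T$ and $T$ occurs in the estimation of quantum channels \cite{FI}.

\section{Fundamental Analysis}

\subsection{Transferability in GRNNs}

\begin{assumption}\label{as:filter}
The polynomials $B,C,D$ have degree at most $n$, where $n\ge1$. On $[-1,1]$ they are bounded by $1$ and $\Omega$-Lipschitz in the operator norm, where $\Omega>0$.
\end{assumption}

\begin{assumption}\label{as:act}
The activations $\rho_1,\rho_2$ are $1$-Lipschitz and vanish at $0$.
\end{assumption}

For scalar filters, these two assumptions follow from those of \cite{Chen}, whose filter order is $K=n+1$. The next one is additional.

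\begin{assumption}\label{as:diss}
The taps of $C$ are symmetric matrices, and one of the following holds:
\begin{compactenum}[(a)]
\item all difference quotients of $\rho_1$ are at least $-\beta$ for some $\beta\in[0,1)$, in which case we put $\nu=\sqrt{(1+\beta)/(1-\beta)}$;
\item $C(\lambda)\succeq0$ on $[-1,1]$, in which case we put $\nu=1$.
\end{compactenum}
\end{assumption}

Symmetry is automatic for $H=1$. Every nondecreasing activation, such as ReLU or $\tanh$, satisfies (a) with $\nu=1$. Activations with difference quotients at most $\beta$ reduce to (a) on replacing $\rho_1(x),B,C$ by $\rho_1(-x),-B,-C$. Define
\begin{align*}
L=\min\{\Omega,n\},\qquad\gamma=\max_{|\lambda|\le1}\|C(\lambda)\|,\qquad\tau=\sum_{t=0}^{T-1}\gamma^t .
\end{align*}
Thus $1\le\tau\le T$, and $\tau\le(1-\gamma)^{-1}$ if $\gamma<1$.

\begin{theorem}[Subquadratic transferability]\label{thm:upper}
Suppose that Assumptions~\ref{as:filter}--\ref{as:diss} and \eqref{eq:eta} hold, and that $\lambda_W<1$. Put $\Gamma=c\nu\sqrt{nL/(1-\lambda_W)}$, where $c$ is a sufficiently large universal constant.
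\begin{compactenum}[(1)]
\item For every graphon $W'$,
\begin{align}\label{eq:main}
\|Y-Y'\|\le\min\Big\{\Gamma\tau^{3/2}\|T_W-T_{W'}\|,\ \ 3\Omega\tau^2\|W-W'\|_2,\ \ 2\tau\Big\}\,\eta_1+\tau\eta_2 .
\end{align}
\item For every $m\ge1$, we have $\cE_m\le\Gamma\tau^{3/2}\eta_1/\sqrt m$.
\item Under Assumption~\ref{as:diss}(b), both bounds remain true when the graphons change arbitrarily with $t$. The readout then uses those of step $T$, and $\lambda_W$ and the distances are replaced by their maxima over $t$. In (2), the sampled graphs share their labels and may be arbitrarily dependent across time.
\end{compactenum}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The theorem compares with \eqref{eq:old} as follows.
\begin{compactenum}
\item \textit{Depth.} The first entry of the minimum is the new estimate. It gains a factor $\sqrt T$ uniformly over filters of degree $n$. For strict contractions, it replaces $(1-\gamma)^{-2}$ by $(1-\gamma)^{-3/2}$.
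\item \textit{Spectral quantities.} There is no eigenvalue margin, no residual term, and no dependence on $F,H,G$. The last two entries of the minimum are routine. They ensure that \eqref{eq:main} never exceeds six times the right side of \eqref{eq:old}.
\item \textit{Network size.} Outputs have norm at most $T\eta_1$, and this value is attained. On that scale, the sampling error is $O(\Gamma\sqrt{T/m})$, which vanishes for $T=o(m)$. A bound of order $T^2/\sqrt m$ would require $T=o(\sqrt m)$.
\end{compactenum}

\subsection{Optimality of the Bound}

Put $\Lambda=\min\{\Omega T,\sqrt{nLT}\}$. For $T\ge n/L$ we have $\Lambda=\sqrt{nLT}$.

\begin{theorem}[Worst-case error]\label{thm:lower}
Let $F=H=G=1$, let both activations be the ReLU, and let $n\ge2$, $T\ge2$, and $\Omega>0$.
\begin{compactenum}[(1)]
\item Fix any graphon $W$ with $0<\lambda_W<1$ and any $\varepsilon\in(0,1]$. Let $\cR$ be the supremum of $\|Y-Y'\|$ over filters satisfying Assumption~\ref{as:filter}, graphons with $\|W-W'\|_2\le\varepsilon$, and inputs satisfying \eqref{eq:eta}. Then
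\begin{align*}
c\,\lambda_W\,\cR_0\le\cR\le\frac{c'}{\sqrt{1-\lambda_W}}\,\cR_0,\qquad\text{where }\ \cR_0=T\min\{1,\Lambda\varepsilon\}\,\eta_1+T\eta_2 .
\end{align*}
\item Let $W=\mathbf 1_{[0,1/2]^2}$. For every $m$ above a universal constant, there are filters satisfying Assumption~\ref{as:filter} and inputs of norm $\eta_1$ for which $\cE_m\ge c\,T\min\{1,\Lambda/\sqrt m\}\,\eta_1$.
\end{compactenum}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For small $\varepsilon$, the worst-case effect of the graph perturbation is thus quadratic in $T$ up to depth $n/L$ and of order T$^{3/2}$ afterwards, until it saturates. Part (2) shows that the range $T=o(m)$ cannot be extended. The extremal filters depend on $T$. Requiring modulus strictly below $1$, as in \cite{Chen}, does not affect these conclusions, because the outputs depend continuously on the taps.

\subsection{Necessity of the Hypotheses}

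\begin{theorem}[Quadratic growth in the excluded cases]\label{thm:quad}
In each case below, there are a network satisfying Assumptions~\ref{as:filter} and~\ref{as:act}, a time-independent input of unit norm, and graphons $W,W^s$ with $\|W-W^s\|_2\le s$, none depending on $T$, whose outputs satisfy
\begin{align*}
\lim_{s\downarrow0}\frac{\|Y-Y^s\|}{s}\ge\frac{T(T-1)}4\qquad\text{for all }T\ge2 .
\end{align*}
\begin{compactenum}[(1)]
\item Assumption~\ref{as:diss} holds, but $W=1$.
\item $\lambda_W<1$, $H=2$, and $\rho_1$ is the identity, but the taps of $C$ are not symmetric.
\item $\lambda_W<1$ and $H=1$, but $\rho_1(x)=|x|$ and $C$ changes sign.
\item $\lambda_W<1$ and Assumption~\ref{as:diss}(a) holds, but the perturbed network alternates between $W$ and $W^s$.
\end{compactenum}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:quad}.
\end{proof}

By cases (1) and (3), the exponent in \eqref{eq:old} cannot be lowered without restrictions on both the graphon and the network. Case (2) shows that symmetrizing the recurrent taps of a wide network changes its worst-case exponent. Case (4) explains why Theorem~\ref{thm:upper}(3) requires Assumption~\ref{as:diss}(b).

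\section{Conclusion and Future Research}

We have shown that the transfer error of a GRNN with symmetric recurrent taps and a monotone activation grows as $T^{3/2}$, and that this order is optimal for both graphon perturbations and sampled graphs. Like \eqref{eq:old}, our results concern prescribed input sequences and dense graphs. They do not bound the return of a policy whose actions affect its later inputs. Closed-loop guarantees, sparse graphs, and gated architectures are natural next steps.

\begin{thebibliography}{99}
\bibitem{Gated} L. Ruiz, F. Gama, and A. Ribeiro, ``Gated graph recurrent neural networks,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.
\bibitem{Chen} X. Chen, N. NaderiAlizadeh, A. Ribeiro, and S. Saeedi Bidokhti, ``Transferable graphical MARL for real-time estimation in dynamic wireless networks,'' arXiv:2404.03227.
\bibitem{ChenConf} X. Chen, N. NaderiAlizadeh, A. Ribeiro, and S. Saeedi Bidokhti, ``Decentralized learning strategies for estimation error minimization with graph neural networks,'' in \emph{Proc. IEEE ICASSP}, 2026, arXiv:2601.12662.
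\bibitem{Miller} J. Miller and M. Hardt, ``Stable recurrent models,'' in \emph{Proc. ICLR}, 2019.
\bibitem{Ruiz} L. Ruiz, L. F. O. Chamon, and A. Ribeiro, ``Transferability properties of graph neural networks,'' \emph{IEEE Trans. Signal Process.}, vol.~71, 2023.
\bibitem{Maskey} S. Maskey, R. Levie, and G. Kutyniok, ``Transferability of graph neural networks: An extended graphon approach,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~63, 2023.
\bibitem{APsurvey} A. B. Aleksandrov and V. V. Peller, ``Operator Lipschitz functions,'' \emph{Russian Math. Surveys}, vol.~71, 2016.
\bibitem{AP} A. B. Aleksandrov and V. V. Peller, ``Functions of perturbed unbounded self-adjoint operators. Operator Bernstein type inequalities,'' \emph{Indiana Univ. Math. J.}, vol.~59, 2010.
\bibitem{QSVT} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, ``Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics,'' in \emph{Proc. ACM STOC}, 2019, arXiv:1806.01838.
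\bibitem{Levie} R. Levie, W. Huang, L. Bucci, M. Bronstein, and G. Kutyniok, ``Transferability of spectral graph convolutional neural networks,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
\bibitem{Keriven} N. Keriven, A. Bietti, and S. Vaiter, ``Convergence and stability of graph convolutional networks on large random graphs,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{Yan} M. Yan, Z. Wang, and S. Tang, ``Zero-shot size transfer for neural ODEs on sparse random graphs: Graphon limits and adjoint convergence,'' arXiv:2606.26662.
\bibitem{Boas} R. P. Boas, \emph{Entire Functions}. Academic Press, 1954.
\bibitem{DR} M. A. Dritschel and J. Rovnyak, ``The operator Fej\'er--Riesz theorem,'' arXiv:0903.3639.
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{CP} P. L. Combettes and J.-C. Pesquet, ``Lipschitz certificates for layered network structures driven by averaged activation operators,'' \emph{SIAM J. Math. Data Sci.}, vol.~2, 2020.
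\bibitem{FI} A. Fujiwara and H. Imai, ``A fibre bundle over manifolds of quantum channels and its application to quantum statistics,'' \emph{J. Phys. A}, vol.~41, 2008.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We need three lemmas. Throughout, $S$ is a $\Delta$-coupling of shifts $A$ and $A'$, and $\|A\|\le\lambda_0<1$. Put
\begin{align*}
\Theta=\arccos A,\qquad\Theta'=\arccos A',\qquad\delta=\frac{\pi\Delta}{2\sqrt{1-\lambda_0}},\qquad\partial f=f[\Theta']S-Sf[\Theta].
\end{align*}
Call a $2\pi$-periodic, twice continuously differentiable matrix function $f$ \textit{$(\alpha,k)$-regular} if, for all $x,y\in\R$,
\begin{align*}
\|f(x)-f(y)\|\le\alpha\sqrt{k|x-y|}\qquad\text{and}\qquad\|\ddot f(x)\|\le\alpha k^2 .
\end{align*}
Parts (2) and (3) of the first lemma are matrix-valued forms of the operator Bernstein inequality \cite{AP} and of Peller's Besov-space criterion (see \cite{APsurvey}). We include proofs to show that the constants do not depend on the matrix size.

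\begin{lemma}\label{lem:calc}
Let $k\ge1$ be an integer.
\begin{compactenum}[(1)]
\item $\|\Theta'S-S\Theta\|\le\delta$.
\item If $f$ is a matrix trigonometric polynomial of degree at most $k$, then $\|\partial f\|\le k\delta\sup\|f\|$.
\item If $f$ is $(\alpha,k)$-regular, then $\|\partial f\|\le c\alpha k\delta$.
\end{compactenum}
\end{lemma}
\begin{proof}
\textit{Part (1).} We have $A'^jS-SA^j=\sum_{i<j}A'^{\,j-1-i}(A'S-SA)A^i$, which has norm at most $\Delta(1-\lambda_0^j)/(1-\lambda_0)$. The Taylor coefficients of $\arcsin=\pi/2-\arccos$ are nonnegative and summable. Therefore
\begin{align*}
\|\Theta'S-S\Theta\|\le\Delta\,\frac{\arcsin1-\arcsin\lambda_0}{1-\lambda_0}=\Delta\,\frac{\arccos\lambda_0}{1-\lambda_0}.
\end{align*}
By convexity of $\arcsin$ on $[0,1/\sqrt2]$, we have $\arccos\lambda_0=2\arcsin\sqrt{(1-\lambda_0)/2}\le\frac\pi2\sqrt{1-\lambda_0}$.

\textit{Part (2).} On the direct sum of the two spaces, let
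\begin{align*}
\Theta_0=\begin{pmatrix}\Theta'&0\\0&\Theta\end{pmatrix},\qquad S_0=\begin{pmatrix}0&S\\S^*&0\end{pmatrix},\qquad R=\mathrm i(\Theta_0S_0-S_0\Theta_0).
\end{align*}
Then $R$ is self-adjoint, and $\|R\|\le\delta$ by Part (1). Let $\hat f_j$ be the Fourier coefficients of $f$. The entire function $\Phi(z)=\sum_{|j|\le k}e^{\mathrm ij(\Theta_0+zR)}\otimes\hat f_j$ has type at most $k\delta$ and is bounded by $\sup\|f\|$ on $\R$. Hence $\|\dot\Phi(0)\|\le k\delta\sup\|f\|$.

For real $s\to0$, we have $e^{-\mathrm isS_0}\Theta_0e^{\mathrm isS_0}=\Theta_0+sR+O(s^2)$. It follows that $\Phi(s)=e^{-\mathrm isS_0}f[\Theta_0]e^{\mathrm isS_0}+O(s^2)$. Thus $\dot\Phi(0)=\mathrm i(f[\Theta_0]S_0-S_0f[\Theta_0])$, whose upper right block is $\mathrm i\,\partial f$.

\textit{Part (3).} Fix an even Schwartz function $\varphi$ of integral $1$ whose Fourier transform is supported in $[-1,1]$. Then $f_j(x)=\int f(x-2^{-j}y)\varphi(y)\,dy$ is a trigonometric polynomial of degree less than $2^j$. In particular, $f_0$ is constant and $\partial f_0=0$. The first regularity bound, and Taylor's formula together with $\int y\varphi(y)\,dy=0$, give
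\begin{align*}
\sup\|f-f_j\|\le c\alpha\min\{(k2^{-j})^{1/2},(k2^{-j})^2\}.
\end{align*}
Apply Part (2) to each term of the uniformly convergent series $f-f_0=\sum_{j\ge0}(f_{j+1}-f_j)$. This yields
\begin{align*}
\|\partial f\|\le c\alpha\delta\Big(\sum_{2^j\le k}\sqrt{k2^j}+\sum_{2^j>k}k^22^{-j}\Big)\le c'\alpha k\delta.\qquad\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:form}
Let $h\succeq0$ be a matrix trigonometric polynomial of degree at most $k$, where $k\ge1$, and let $\sup\|\dot h\|\le\ell$ with $\ell>0$. Then, for all signals $e$ and $z$,
\begin{align*}
|\ip e{(\partial h)z}|\le c\sqrt{k\ell}\,\delta\,\Big(\ip e{h[\Theta']e}^{1/2}\|z\|+\|e\|\,\ip z{h[\Theta]z}^{1/2}\Big).
\end{align*}
\end{lemma}
\begin{proof}
Write $h=p^*p$ by the Fej\'er--Riesz theorem. Put $a=\ell/k$, $w=(h+aI)^{1/2}$, $v=w^{-1}$, and
\begin{align*}
f=\begin{pmatrix}\sqrt a\,pv\\ w-av\end{pmatrix}.
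\end{align*}
These functions are smooth and periodic, and $\|v\|\le a^{-1/2}$. Since $w-av=hv$ and $v$ commutes with $h$, we have $f^*f=(ah+h^2)v^2=h$. We first show that $f$ is $(c\sqrt a,k)$-regular.

{\bf Step 1} (the functions $w$ and $v$). The equation $wX+Xw=Q$ has the unique solution $X=\int_0^\infty e^{-sw}Qe^{-sw}\,ds$, so $\|X\|\le\|Q\|/(2\sqrt a)$. We know that $\|\dot h\|\le ak$, and Bernstein's inequality gives $\|\ddot h\|\le ak^2$. From $w\dot w+\dot ww=\dot h$ and $w\ddot w+\ddot ww=\ddot h-2\dot w^2$ we obtain
\begin{align*}
\|\dot w\|\le\tfrac12k\sqrt a,\qquad\|\ddot w\|\le\tfrac34k^2\sqrt a .
\end{align*}
The square-root inequality gives $\|w(x)-w(y)\|\le\sqrt{ak|x-y|}$. Thus $w$ is $(\sqrt a,k)$-regular. Furthermore, $w\dot v=-\dot wv$ and $w\ddot v=2\dot wv\dot wv-\ddot wv$, so
\begin{align}\label{eq:wv}
\|wv^{(j)}\|\le2k^j\qquad(j=0,1,2).
\end{align}

{\bf Step 2} (the function $p$). Fix $x\in\R$. For real $y$,
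\begin{align*}
\|p(y)v(x)\|^2=\|v(x)h(y)v(x)\|\le1+\ell|y-x|/a=1+k|y-x| .
\end{align*}
The entire function $\Phi(y)=p(y)v(x)\,\frac{\sin k(y-x)}{k(y-x)}$ is therefore bounded by $\sqrt2$ on $\R$, and it has type at most $2k$. At $y=x$ we have $\Phi=pv$, $\dot\Phi=\dot pv$, and $\ddot\Phi=\ddot pv-\frac{k^2}3pv$. Bernstein's inequality gives
\begin{align}\label{eq:pv}
\|p^{(j)}v\|\le7k^j\qquad(j=0,1,2).
\end{align}

{\bf Step 3} (conclusion). Write $p^{(i)}v^{(j)}=(p^{(i)}v)(wv^{(j)})$ and $av^{(j)}=(av)(wv^{(j)})$. By \eqref{eq:wv}, \eqref{eq:pv}, and Leibniz's rule, both $g=\sqrt a\,pv$ and $g=av$ satisfy $\|g^{(j)}\|\le c\sqrt a\,k^j$ for $j=0,1,2$. Since $\min\{2,t\}\le\sqrt{2t}$, both are $(c\sqrt a,k)$-regular. Hence so are $f$ and $f^*$, and Lemma~\ref{lem:calc}(3) bounds $\|\partial f\|$ and $\|\partial(f^*)\|$ by $c\sqrt{k\ell}\,\delta$. Finally,
\begin{align*}
\partial h=f[\Theta']^*\,(\partial f)+(\partial(f^*))\,f[\Theta].
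\end{align*}
The claim follows because $\|f[\Theta']e\|^2=\ip e{h[\Theta']e}$ and $\|f[\Theta]z\|^2=\ip z{h[\Theta]z}$.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $U$ and $V$ be self-adjoint contractions on $L^2(\mu;\R^H)$ and $L^2(\mu';\R^H)$, and let $\rho_1$ satisfy Assumption~\ref{as:act}. Suppose that $E=VS-SU$ has norm at most $\sigma$, and that one of the following holds for all $e,z$:
\begin{compactenum}[(a)]
\item $|\ip e{(VE+EU)z}|\le\sigma(|e|_V\|z\|+\|e\|\,|z|_U)$, and $\rho_1,\nu$ are as in Assumption~\ref{as:diss}(a);
\item $|\ip e{VEz}|\le\sigma(|e|_V\|z\|+\|e\|\,|z|_U)$, and $\nu=1$.
\end{compactenum}
Consider the recursions
\begin{align*}
z_{t+1}=\rho_1(Uz_t+x_t),\qquad z'_{t+1}=\rho_1(Vz'_t+Sx_t)\qquad(0\le t<N),
\end{align*}
with $z'_0=Sz_0$, and put $M=\|z_0\|+\sum_{t<N}\|x_t\|$. Then
\begin{align*}
\|z'_N-Sz_N\|\le8\nu\sigma\sqrt N\,M .
\end{align*}
In case (b), $U$ and $V$ may depend on $t$.
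\end{lemma}
\begin{proof}
Let $e_t=z'_t-Sz_t$, $p_t=Uz_t+x_t$, and $q_t=Ve_t+Ez_t$. Since $S$ commutes with $\rho_1$,
\begin{align}\label{eq:diffq}
z_{t+1}=\rho_1(p_t)-\rho_1(0),\qquad e_{t+1}=\rho_1(Sp_t+q_t)-\rho_1(Sp_t).
\end{align}
Define the dissipations $d_t,d'_t\ge0$ by
\begin{align*}
d_t^2=|z_t|_U^2+\big(\|p_t\|^2-\|z_{t+1}\|^2\big),\qquad d_t'^2=|e_t|_V^2+\big(\|q_t\|^2-\|e_{t+1}\|^2\big).
\end{align*}
Both brackets are nonnegative by \eqref{eq:diffq}.

{\bf Step 1} (energy of the state). Let $M_t=\|z_0\|+\sum_{j<t}\|x_j\|$, so that $\|z_t\|\le M_t\le M$. Expanding $\|p_t\|^2$ gives
\begin{align*}
d_t^2=\|z_t\|^2-\|z_{t+1}\|^2+2\ip{Uz_t}{x_t}+\|x_t\|^2\le\|z_t\|^2-\|z_{t+1}\|^2+M_{t+1}^2-M_t^2 .
\end{align*}
Summing yields $\sum_{t<N}d_t^2\le M^2$, and hence $\sum_{t<N}d_t\le\sqrt N\,M$.

{\bf Step 2} (energy of the error). Put
\begin{align*}
s=\sigma\sqrt N\,M,\qquad a_t=\ip{Ve_t}{Ez_t},\qquad Q=\max_{0\le k\le N}\Big(\|e_k\|^2+\sum_{t<k}d_t'^2\Big)^{1/2}.
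\end{align*}
Then $\|e_t\|\le Q$ and $\sum_{t<N}d'_t\le\sqrt N\,Q$. Expanding $\|q_t\|^2$ gives $\|e_{t+1}\|^2+d_t'^2=\|e_t\|^2+2a_t+\|Ez_t\|^2$. Since $e_0=0$,
\begin{align}\label{eq:Q}
Q^2\le s^2+\max_{0\le k\le N}\sum_{t<k}2a_t .
\end{align}
We also have
\begin{align}\label{eq:budget}
\sum_{t<N}\sigma\big(|e_t|_V\|z_t\|+\|e_t\|\,|z_t|_U\big)\le\sigma\sum_{t<N}(Md'_t+Qd_t)\le2sQ .
\end{align}
In case (b), \eqref{eq:Q} and \eqref{eq:budget} give $Q^2\le s^2+4sQ$, so $Q\le5s$. Nothing so far requires $U$ and $V$ to be constant in $t$.

{\bf Step 3} (cancellation in case (a)). Every $r\in[-\beta,1]$ satisfies $(1-r)^2\le\nu^2(1-r^2)$. Apply this entrywise to the difference quotients in \eqref{eq:diffq} and integrate. We obtain
\begin{align*}
\|z_{t+1}-p_t\|\le\nu d_t,\qquad\|e_{t+1}-q_t\|\le\nu d'_t .
\end{align*}
Next, $Uz_{t+1}-z_t=U(z_{t+1}-p_t)+Ux_t-(I-U^2)z_t$, and $\|(I-U^2)z_t\|\le|z_t|_U$ because $0\preceq I-U^2\preceq I$. Consequently,
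\begin{align}\label{eq:drift}
\|Uz_{t+1}-z_t\|\le(\nu+1)d_t+\|x_t\|,\qquad\|e_{t+1}-Ve_t\|\le\nu d'_t+\sigma M .
\end{align}
Let $b_t=\ip{e_t}{EUz_t}$ and decompose
\begin{align*}
2a_t=(a_t+b_t)+(b_{t+1}-b_t)-(b_{t+1}-a_t).
\end{align*}
The first term equals $\ip{e_t}{(VE+EU)z_t}$, so its sum is at most $2sQ$ by \eqref{eq:budget}. The second term telescopes to $b_k\le\sigma MQ\le sQ$. For the third term,
\begin{align*}
b_{t+1}-a_t=\ip{e_{t+1}-Ve_t}{EUz_{t+1}}+\ip{Ve_t}{E(Uz_{t+1}-z_t)} .
\end{align*}
By \eqref{eq:drift},
\begin{align*}
\sum_{t<N}|b_{t+1}-a_t|\le\sigma M\big(\nu\sqrt N\,Q+N\sigma M\big)+\sigma Q\big((\nu+1)\sqrt N\,M+M\big)\le s^2+(2\nu+2)sQ .
\end{align*}
Now \eqref{eq:Q} gives $Q^2\le2s^2+(2\nu+5)sQ\le2s^2+7\nu sQ$, which implies $Q\le8\nu s$.
\end{proof}

We now prove the theorem. Let $(Z_t,Y)$ and $(Z'_t,Y')$ be generated by \eqref{eq:net} with shifts $A$ and $A'$, where $\|X_t\|\le\eta_1$ and $\|X'_t-SX_t\|\le\eta_2$. Put $U=C[A]$, $V=C[A']$, and $\sigma=c\sqrt{nL}\,\delta$ with $c$ sufficiently large.

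{\bf Step 1} (hypotheses of Lemma~\ref{lem:energy}). For $P\in\{B,C,D\}$, let $g_P(\theta)=P(\cos\theta)$. This is a trigonometric polynomial of degree at most $n$, bounded by $1$. Assumption~\ref{as:filter} and Bernstein's inequality give $\|\dot g_P\|\le L$ and $\|\ddot g_P\|\le nL$. Since $\min\{2,Lt\}\le\sqrt{2Lt}$ and $L\le n$, the function $g_P$ is $(\sqrt{2L/n},n)$-regular. By Lemma~\ref{lem:calc}(3),
\begin{align}\label{eq:onefilter}
\|P[A']S-SP[A]\|\le\sigma\qquad(P=B,C,D).
\end{align}

Under Assumption~\ref{as:diss}(a), apply Lemma~\ref{lem:form} to $h=I-g_C^2$ with $k=2n$ and $\ell=2L$. Here $h\succeq0$ because $g_C$ is symmetric and $\|g_C\|\le1$. We have $\partial h=-(VE+EU)$, and the two quadratic forms are $|e|_V^2$ and $|z|_U^2$. This gives condition (a) of Lemma~\ref{lem:energy}.

Under Assumption~\ref{as:diss}(b), apply Lemma~\ref{lem:form} to $h=I-g_C$ with $k=n$ and $\ell=L$, and with $Ve$ in place of $e$. Now $\partial h=-E$. Since $0\preceq U,V\preceq I$, we have $V(I-V)V\preceq I-V^2$ and $I-U\preceq I-U^2$. This gives condition (b).

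{\bf Step 2} (the recurrence). Each state update is $\gamma$-Lipschitz in the previous state, so $\|Z_t\|\le\tau\eta_1$. Define $\tilde Z_0=0$ and $\tilde Z_t=\rho_1(V\tilde Z_{t-1}+SB[A]X_t)$. By \eqref{eq:onefilter},
\begin{align*}
\|Z'_T-\tilde Z_T\|\le\tau(\eta_2+\sigma\eta_1).
\end{align*}
Let $N=\lceil\tau\rceil\le2\tau$ and $\epsilon_t=\|\tilde Z_t-SZ_t\|$. For $0\le r<t\le\min\{r+N,T\}$, restart the recursion for $\tilde Z$ at time $r$ from $SZ_r$. At time $t$, the restarted state is within $\gamma^{t-r}\epsilon_r$ of $\tilde Z_t$. Lemma~\ref{lem:energy} bounds its distance from $SZ_t$, with $M\le2N\eta_1$. Hence
\begin{align*}
\epsilon_t\le\gamma^{t-r}\epsilon_r+16\nu\sigma N^{3/2}\eta_1 .
\end{align*}
Iterate backwards from $T$ in blocks of length $N$, the last of which may be shorter and ends at $\epsilon_0=0$. For $j\ge1$, the number $\gamma^{jN}$ is at most the average of $\gamma^t$ over $(j-1)N\le t<jN$. Thus $\sum_{0\le jN<T}\gamma^{jN}\le1+\tau/N\le2$, and $\epsilon_T\le32\nu\sigma N^{3/2}\eta_1$. The readout adds at most $\sigma\tau\eta_1$, by \eqref{eq:onefilter}. Altogether,
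\begin{align}\label{eq:abstract}
\|Y'-SY\|\le c\nu\sqrt{\frac{nL}{1-\lambda_0}}\;\tau^{3/2}\Delta\,\eta_1+\tau\eta_2 .
\end{align}
Take $\lambda_0=\lambda_W$. The choice $S=I$ gives the first entry of \eqref{eq:main}. The coupling of Lemma~\ref{lem:sample}, for which $X'_t=SX_t$, gives Part (2).

{\bf Step 3} (the other two entries). We use the classical Hilbert--Schmidt argument. Let $(\lambda_j,\phi_j)$ and $(\lambda'_i,\phi'_i)$ be complete orthonormal eigensystems of $T_W$ and $T_{W'}$. For $P\in\{B,C,D\}$, the $(i,j)$ block of $P[T_{W'}]-P[T_W]$ is $\ip{\phi'_i}{\phi_j}(P(\lambda'_i)-P(\lambda_j))$. Its norm is at most $\Omega|\ip{\phi'_i}{(T_{W'}-T_W)\phi_j}|$. Summing squares shows that $\|P[T_{W'}]-P[T_W]\|\le\sigma_2$, where $\sigma_2=\Omega\|W-W'\|_2$. Hence
\begin{align*}
\|Z'_t-Z_t\|\le\gamma\|Z'_{t-1}-Z_{t-1}\|+\eta_2+\sigma_2(1+\tau)\eta_1 .
\end{align*}
Including the readout, we get $\|Y'-Y\|\le\tau\eta_2+\sigma_2(\tau^2+2\tau)\eta_1$, which gives the second entry. The third follows from $\|Y\|\le\tau\eta_1$ and $\|Y'\|\le\tau(\eta_1+\eta_2)$.

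{\bf Step 4} (time-varying graphs). The same map $S$ couples the two shifts of every step. In the sampled case this holds because Lemma~\ref{lem:sample} involves only one graph at a time. Step 1 thus gives condition (b) at every step with a common $\sigma$. Lemma~\ref{lem:energy} allows time dependence in that case, so Steps 2 and 3 apply unchanged. This proves Part (3).\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first construct the extremal filter. For a scalar polynomial $C$, write $\Sigma(\lambda)=\sum_{t=0}^{T-1}C(\lambda)^t$.

\begin{lemma}\label{lem:scalar}
Let $n,T\ge2$, $\lambda_0\in[0,1]$, and $\Delta\in(0,1]$. There is a polynomial $C$ of degree at most $n$ that is $\Omega$-Lipschitz on $[-1,1]$, satisfies $0\le C\le1$ there, and has
\begin{align*}
\Sigma(\lambda_0-s)-\Sigma(\lambda_0)\ge c\,sT\min\{1/\Delta,\Lambda\}\qquad(0\le s\le\Delta).
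\end{align*}
\end{lemma}
\begin{proof}
Put $r=\min\{1/\Delta,\Lambda\}$, $k=\lfloor\min\{n/2,1/\Delta\}\rfloor\ge1$, and $q=\max\{k,r\}\le1/\Delta$. Define
\begin{align*}
\alpha=\frac{rq}{16Tk^2},\qquad x=\frac{\lambda-\lambda_0+2/q}6,\qquad\psi=k\arcsin x,\qquad C(\lambda)=1-\alpha\sin^2\psi .
\end{align*}
Since $\cos2\psi$ is the $k$th Chebyshev polynomial evaluated at $1-2x^2$, the function $C$ is a polynomial of degree $2k\le n$.

{\bf Step 1} (admissibility). We claim that $rq\le16Tk\min\{k,\Omega\}$. If $q=k$, this follows from $r\le\min\{k,\Omega T\}$. Suppose that $q=r$. By the choice of $k$, either $k\ge n/4$ or $k\ge1/(2\Delta)$. In the first case, $r^2\le nLT\le4kT\min\{\Omega,4k\}$. In the second, $r\le2k$, so $r^2\le2k\min\{2k,\Omega T\}$. The claim follows in both cases.

Hence $\alpha\le\min\{1,\Omega/k\}$. On $[-1,1]$ we have $|x|\le1/2$, so $0\le C\le1$, and
\begin{align*}
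\dot C=-\frac{\alpha k\sin2\psi}{6\sqrt{1-x^2}}
\end{align*}
has modulus at most $\Omega$.

{\bf Step 2} (sensitivity). On $[\lambda_0-\Delta,\lambda_0]$ we have $\frac1{6q}\le x\le\frac1{3q}$, and thus $\frac k{6q}\le\psi\le\frac k{2q}\le\frac12$. Using $\sin\psi\le\psi\le\sin2\psi$, we find
\begin{align*}
1-C\le\frac{\alpha k^2}{4q^2}\le\frac1T,\qquad-\dot C\ge\frac{\alpha k^2}{36q}=\frac r{576\,T}.
\end{align*}
In particular, $C^{t-1}\ge1/3$ for $1\le t<T$. Therefore $-\dot\Sigma=-\dot C\sum_{t=1}^{T-1}tC^{t-1}\ge crT$ on this interval. Integrating proves the lemma.
\end{proof}

Take $B=D=1$ and $0\le C\le1$. Suppose that every input equals one nonnegative eigenvector $X$ of the shift, with eigenvalue $\lambda$. Then all preactivations are nonnegative, the ReLU acts as the identity, and the output is $\Sigma(\lambda)X$.

\noindent\textit{Proof of Part (1).} The upper bound follows from \eqref{eq:main} with $\tau\le T$ and $\nu=1$.

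The operator $T_W$ is compact and self-adjoint, and $|\ip g{T_Wg}|\le\ip{|g|}{T_W|g|}$. It therefore has a nonnegative unit eigenfunction $\phi$ with eigenvalue $\lambda_W$. Let $W'=(1-\varepsilon)W$ and $X_t=X'_t=\eta_1\phi$. Choose $C$ by Lemma~\ref{lem:scalar} with $\lambda_0=\lambda_W$ and $\Delta=\varepsilon\lambda_W$. Then $\|W-W'\|_2\le\varepsilon$, and
\begin{align*}
\cR\ge\big(\Sigma(\lambda_W-\Delta)-\Sigma(\lambda_W)\big)\eta_1\ge c\lambda_WT\min\{1,\Lambda\varepsilon\}\,\eta_1 .
\end{align*}
The choice $C=1$, $W'=W$, $X_t=0$, $X'_t=\eta_2$ gives $\cR\ge T\eta_2$. Averaging the two bounds proves Part (1).

\noindent\textit{Proof of Part (2).} Let $X_t=\sqrt2\,\eta_1\mathbf 1_{[0,1/2]}$, an eigenfunction of $T_W$ with eigenvalue $1/2$. Choose $C$ by Lemma~\ref{lem:scalar} with $\lambda_0=1/2$ and $\Delta=m^{-1/2}$. Let $J$ be the number of labels in $[0,1/2]$. The sampled graph consists of a clique on these nodes together with isolated nodes. The shift $\Xi_m/m$ thus multiplies the sampled input by $(J-1)/m$, which we write as $1/2-s$. Hence
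\begin{align*}
\cE_m^2=2\eta_1^2\,\E\Big[\frac Jm\big(\Sigma(1/2-s)-\Sigma(1/2)\big)^2\Big].
\end{align*}
By the central limit theorem, $2s\sqrt m$ converges in law to a standard normal variable. For all $m$ above a universal constant, the event $\Delta/2\le s\le\Delta$ therefore has probability at least $1/10$ and implies $J/m\ge1/4$. On this event, Lemma~\ref{lem:scalar} gives $\Sigma(1/2-s)-\Sigma(1/2)\ge cT\min\{1,\Lambda/\sqrt m\}$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:quad}}\label{app:quad}

In all cases $B=D=I$ and $\rho_2$ is the identity. Dots now denote derivatives in $s$ at $s=0$.

\noindent\textit{Case (1).} Take $W=1$, $W^s=1-s$, $C(\lambda)=(1+\lambda)/2$, $\rho_1(x)=x$, and $X_t=1$. Then $Y^s=\sum_{t<T}(1-s/2)^t$, so $\|\dot Y\|=T(T-1)/4$.

\noindent\textit{Case (2).} Take $W=1/2$ and $W^s=1/2+s$. With $x=(\lambda-1/2)/2$, let
\begin{align*}
C(\lambda)=(1-x^2)I+xR,\qquad R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
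\end{align*}
On $[-1,1]$ we have $|x|\le1$ and $\|C\|^2=1-x^2+x^4\le1$. Let every input be the constant function equal to a unit vector $v\in\R^2$. Then $Y^s=\sum_{t<T}C(1/2+s)^tv$, so $\dot Y=\frac{T(T-1)}4Rv$.

\noindent\textit{Case (3).} Let $W=\mathbf 1_{[0,1/2]^2}$, and obtain $W^s$ by adding $s$ on the two off-diagonal quarter squares. Identify a function that is constant on each half of $[0,1]$ with the pair of its values. These functions form a subspace preserved by the network. Let $C(\lambda)=\cos(6\arccos\lambda)$, so that $C(1/2)=1$ and $C(0)=-1$. On the subspace, differentiating each monomial gives
\begin{align}\label{eq:reflect}
T_{W^s}=\frac12\begin{pmatrix}1&s\\s&0\end{pmatrix},\qquad C[T_{W^s}]=\begin{pmatrix}1&2s\\2s&-1\end{pmatrix}+O(s^2).
\end{align}
Take $\rho_1(x)=|x|$ and $X_t=(1,-1)$. At $s=0$, the preactivation at step $t$ is $(t,-t)$ and $Z_t=(t,t)$. The activation is differentiable at these points, and \eqref{eq:reflect} gives $\dot Z_t=\dot Z_{t-1}+2(t-1)(1,-1)$. Hence $\|\dot Y\|=T(T-1)$.

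\noindent\textit{Case (4).} Keep $W$, $W^s$, and $C$ from Case (3). Take $\rho_1(x)=x$ and $X_t=(\sqrt2,0)$, so that $Z_t=(\sqrt2\,t,0)$ at $s=0$. Let the perturbed network use $W^s$ at even steps and $W$ at odd steps. By \eqref{eq:reflect}, $\dot Z_t=(0,\sqrt2\,\zeta_t)$, where $\zeta_0=0$ and
\begin{align*}
\zeta_t=-\zeta_{t-1}+2(t-1)\mathbf 1_{\{t\text{ even}\}} .
\end{align*}
All forcing terms enter $\zeta_T$ with the same sign. Hence $\|\dot Y\|=|\zeta_T|=2\lfloor T/2\rfloor^2\ge T(T-1)/4$.\hfill$\square$

\end{document}
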